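# Exact Rates and Minimal Moments for the Weighted Sample Covariance in Stochastic Inexact Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weighted sample covariance matrix that Kuang, Na and Anitescu introduced for online inference with the adaptive inexact stochastic Newton method. For stepsizes of order $t^{-\beta}$ with $1/2<\beta<1$, they bounded its error after $M$ iterations by $M^{-(1-\beta)/2}$, assuming fourth moments. We determine its exact worst-case rate for every $\beta\in(0,1)$ when the gradient noise has $p\in(2,4]$ moments, and we prove consistency when $p=2$. For smooth losses, three moments give the rate $M^{-1/3}$, past the earlier limit of $M^{-1/4}$. For $2<p\le3$, the estimator attains $M^{-(1-2/p)}$, which is minimax optimal among all estimators, online or offline. We also show that the original bound holds if and only if the gradient noise has tail $O(u^{-4/(1+\beta)})$, and we derive a central limit theorem for the estimator.

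## 1. Introduction

Consider the stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\mathcal P}[f(x;\xi)],\tag{1}$$

where the dimension is fixed and $f$ is strongly convex with minimizer $x^\star$. In statistical applications $x^\star$ is a model parameter, for which one wants confidence intervals. In linear regression, for instance, $\xi_b=\xi_a^\top x^\star+\varepsilon$ and $f(x;\xi)=(\xi_b-\xi_a^\top x)^2/2$. The gradient noise at $x^\star$ is then $-\varepsilon\xi_a$, so it inherits any heavy tail of the errors.

Averaged stochastic gradient descent (SGD) is asymptotically normal [14]. Its limiting covariance can be estimated by plug-in and batch-means methods [4, 20] and by bias-reduced variants [19]. Ni and Huo proved a lower bound of order $M^{-(1-\beta)/2}$ for estimators that see only the SGD trajectory; see the account and the scalar version in [2]. Inference for SGD without a finite variance is studied in [3].

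For second-order methods, Na and Mahoney [12] proved asymptotic normality of the last iterate when the Newton systems are solved by sketching [6]. Kuang, Na and Anitescu [8] proposed the weighted sample covariance $\Xi_M$, which uses only the iterates and inverts no matrix. Their Theorem 8 states that $\mathbb E\|\Xi_M-\Xi^\star\|\lesssim M^{-(1-\beta)/2}$ for $1/2<\beta<1$. The analysis was extended in [7] and carried over to accelerated sketching in [17]. All three works assume fourth moments of the gradient and the Hessian, and a moment of the condition number of the sketch. To our knowledge, no earlier bound for $\Xi_M$ is faster than $M^{-1/4}$.

We keep the algorithm and the estimator of [8] and determine how accurate the estimator is.

- Second moments suffice for consistency, and no condition-number assumption on the sketch is needed. With $p>2$ moments, we give the exact worst-case exponent (Theorems 6 and 8).
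- For smooth losses the best rate is $M^{-1/3}$, and three moments are enough. For $2<p\le3$ the estimator is minimax optimal (Corollary 9).
- In the stepsize range of [8], we characterize the noise distributions for which the bound of [8] is true (Theorem 7).

Our main tool is a Taylor expansion of an approximate solution of a Poisson equation. This device comes from the study of decreasing-step diffusion schemes [9, 16], where the exponent $1/3$ arises from a similar balance of bias and variance. Weighted averages of squared stochastic approximation errors go back at least to Pelletier [13]. The work here lies in carrying out the expansion with fewer than four moments, a random preconditioner, and a stepsize that may depend on the current sample.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|X\|_k=(\mathbb E\|X\|^k)^{1/k}$, and $\langle u_t\rangle_M=M^{-1}\sum_{t=1}^Mu_t$. We set $e_t=x_t-x^\star$ and $B^\star=\nabla^2f(x^\star)$. Positive constants $c,C$ may change from line to line. These constants, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, $\tau$, a bound on $\|e_0\|$, and the parameters in (3) and in the assumptions.

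## 2. Recap: Adaptive Inexact Newton Method

The method of [8, 12] starts from a deterministic $x_0$ and repeats three steps.

**Step 1: Sample the derivatives.** Draw $\xi_t\sim\mathcal P$, and set $\bar g_t=\nabla f(x_t;\xi_t)$ and $\bar H_t=\nabla^2f(x_t;\xi_t)$. Let $B_t$ be a symmetric modification of the average $\hat B_t=t^{-1}\sum_{i<t}\bar H_i$, with $\hat B_0=B_0$.

**Step 2: Sketch the Newton system.** Draw i.i.d. copies $S_{t,1},\dots,S_{t,\tau}$ of a random matrix $S$, independently of $\xi_t$. Let $\Pi(B,S)=BS(S^\top B^2S)^\dagger S^\top B$ be the orthogonal projector onto the range of $BS$. Starting from zero, $\tau$ sketch-and-project steps for $B_tz=-\bar g_t$ return

$$z_t=-K_t\bar g_t,\qquad K_t=\big\{I-(I-\Pi(B_t,S_{t,\tau}))\cdots(I-\Pi(B_t,S_{t,1}))\big\}B_t^{-1}.\tag{2}$$

**Step 3: Take a random step.** Set $x_{t+1}=x_t+\bar\alpha_tz_t$, where $\beta_t\le\bar\alpha_t\le\beta_t+\chi_t$. The stepsize may depend on everything drawn so far.

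Let $\mathcal F_t$ contain all randomness up to the end of iteration $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The matrix $B_t$ is $\mathcal F_{t-1}$-measurable, while $\xi_t$ and the $S_{t,j}$ are independent of $\mathcal F_{t-1}$. With $\omega_t$ controlling the modification in Step 1, we assume throughout that

$$\beta_t=\frac{c_\beta}{(t+1)^\beta},\quad\chi_t=\frac{c_\chi}{(t+1)^\chi},\quad\omega_t=\frac{c_\omega}{(t+1)^\omega},\qquad0<\beta<1,\quad\chi>\frac{3\beta}2,\quad\omega>0,\tag{3}$$

where $c_\beta,c_\chi,c_\omega>0$.

## 3. Assumptions and asymptotic normality

Let $\Upsilon\ge1$ be a constant.

**Assumption 1** *Each $f(\cdot;\xi)$ is twice continuously differentiable, and $\sup_x\|\nabla^2f(x;\xi)\|\le H(\xi)$ with $\|H\|_2\le\Upsilon$. The function $f$ is $\mu$-strongly convex, and $\nabla^2f$ is $\Upsilon$-Lipschitz.*

**Assumption 2** *For some $p\in[2,4]$, the variable $G(\xi)=\|\nabla f(x^\star;\xi)\|$ satisfies $\|G\|_p\le\Upsilon$.*

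**Assumption 3** *There are constants $\gamma_B,\Upsilon_B,\gamma_S>0$ with $(1-\gamma_S)^\tau\le\gamma_B/(4\Upsilon_B)$ such that, for all $t$,*

$$\gamma_BI\preceq B_t\preceq\Upsilon_BI,\qquad\|B_t-B^\star\|\le\Upsilon\|\hat B_t-B^\star\|+\omega_t,\qquad\mathbb E_t\Pi(B_t,S_{t,1})\succeq\gamma_SI.$$

These three assumptions, with $p=4$, follow from those behind [8, Theorem 8]. The condition on $\tau$ appears there in Lemma 13. Assumption 3 covers modifications with $\|B_t-\hat B_t\|\le\omega_t$, as in [8]. For $\Upsilon\ge\sqrt d$, it also covers clipping the eigenvalues of $\hat B_t$ to a fixed interval containing the spectrum of $B^\star$ (cf. [18]), since clipping is a projection in the Frobenius norm.

The last assumption measures any additional smoothness.

**Assumption 4** *For some $\nu\in[0,1]$, there is a linear map $\mathcal T$ from $\mathbb R^d$ to the symmetric matrices, of norm at most $\Upsilon$, such that for all $e$,*

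$$\|\nabla^2f(x^\star+e)-B^\star-\mathcal T[e]\|\le\Upsilon\|e\|^{1+\nu},\qquad\|\nabla^2f(x^\star+e;\xi)-\nabla^2f(x^\star;\xi)\|_2\le2\Upsilon\|e\|^\nu.$$

For $\nu=0$, this follows from Assumption 1 with $\mathcal T=0$, so it is no restriction. Least squares satisfies it with $\nu=1$. We write $\kappa=(1+\nu)/2$.

Let $K_t^\star$ be the matrix in (2) with $B^\star$ in place of $B_t$. The vectors $\theta_t=-K_t^\star\nabla f(x^\star;\xi_t)$ are i.i.d. and centered. Define

$$R=I-(I-\mathbb E\Pi(B^\star,S))^\tau,\quad\Gamma=\mathbb E[\theta_t\theta_t^\top],\quad\mathcal L(X)=RX+XR,\quad\Xi^\star=\mathcal L^{-1}(\Gamma).\tag{4}$$

Lemma 13 shows that $\frac34I\preceq R\preceq I$, so $\mathcal L$ is invertible. The matrix $\Xi^\star$ is the one in [8, Eq. (4)]. The normality result of [8, 12] extends to our setting, as proved in Appendix A.3.

**Theorem 5** *Under Assumptions 1–3 with $p=2$, we have $(x_t-x^\star)/\sqrt{\beta_t}\xrightarrow{d}\mathcal N(0,\Xi^\star)$.*

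## 4. Covariance matrix estimate

The estimator of [8] is

$$\Xi_M=\frac1M\sum_{t=1}^M\frac{(x_t-\bar x_M)(x_t-\bar x_M)^\top}{\varphi_{t-1}},\qquad\bar x_M=\langle x_t\rangle_M,\qquad\varphi_t=\beta_t+\frac{\chi_t}2.\tag{5}$$

We use the weight $\varphi_t$ from the proofs of [8] (Lemma 15 there); Eq. (5) of that paper misprints it. Our main result is proved in Appendix A.5.

**Theorem 6** *(convergence rate of the covariance matrix estimate) Suppose Assumptions 1–4 hold.*

*(a) If $p=2$, then $\mathbb E\|\Xi_M-\Xi^\star\|\to0$.*

*(b) If $p>2$, then $\mathbb E\|\Xi_M-\Xi^\star\|\lesssim M^{-r}$, where*

$$r=\min\Big\{\frac{1-\beta}2,\ \ \frac{(1+\nu)\beta}2,\ \ (p-2)\beta,\ \ 1-\frac2p,\ \ \chi-\frac{3\beta}2,\ \ \omega\Big\}.\tag{6}$$

*(c) If the first entry of (6) is strictly smaller than the others, then*

$$\sqrt{(1+\beta)M\beta_M}\,(\Xi_M-\Xi^\star)\xrightarrow{d}\mathcal L^{-1}(Z+Z^\top),$$

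*where $Z$ is a centered Gaussian matrix with $\operatorname{Cov}(Z_{ij},Z_{kl})=\Gamma_{ik}\Xi^\star_{jl}$.*

In order, the entries of (6) come from the dependence between iterates, the bias near $x^\star$, rare jumps far from $x^\star$, the sample covariance of the noise, the random stepsize, and the Hessian modification.

Theorem 8 of [8] assumes $p=4$, $\beta>1/2$, $\chi>2\beta$ and $\omega>\beta/2$. In that case $r=(1-\beta)/2$ already for $\nu=0$, so it is a special case of (b). The next theorem, proved in Appendix A.6, identifies the noise condition that its conclusion requires. It applies to each individual problem.

**Theorem 7** *(necessary and sufficient tail condition) Suppose Assumptions 1–3 hold with some $p>2$. Let $1/2\le\beta<1$, $\chi\ge\beta+1/2$ and $\omega\ge(1-\beta)/2$. Then*

$$\sup_{M\ge1}M^{\frac{1-\beta}2}\,\mathbb E\|\Xi_M-\Xi^\star\|<\infty\quad\Longleftrightarrow\quad\sup_{u>0}u^{\frac4{1+\beta}}\,\mathbb P(G>u)<\infty.$$

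In particular, $8/3$ moments suffice throughout this range of stepsizes.

We turn to lower bounds. Fix $p\in(2,4]$, $\nu$, and the sequences (3). Fix also a sketching scheme with $\mathbb E\Pi(I,S)\succeq\gamma_SI$ and $(1-\gamma_S)^\tau\le1/8$. An *instance* consists of a loss, a distribution $\mathcal P$, a starting point, and rules for choosing $B_t$ and $\bar\alpha_t$. Let $\mathcal C$ be the class of instances with $\|e_0\|\le1$ that satisfy Assumptions 1–4 with $\mu=\gamma_B=1/2$, $\Upsilon_B=1$ and $\Upsilon=2d$. The bound in Theorem 6(b) is uniform over $\mathcal C$.

**Theorem 8** *(lower bounds) The following hold for all large $M$.*

*(a) Every estimator $\hat\Xi$ based on the raw samples $\xi_0,\dots,\xi_{M-1}$ and the sketches satisfies $\sup_{\mathcal C}\mathbb E\|\hat\Xi-\Xi^\star\|\gtrsim M^{-(1-2/p)}$.*

*(b) The exponent (6) is exact for all values of $(\beta,\chi,\omega,p,\nu)$. Already for $d=1$ and $S=1$, we have $\sup_{\mathcal C}\mathbb E|\Xi_M-\Xi^\star|\asymp M^{-r}$.*

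The proof is in Appendix A.7. Substituting into (6) gives the following consequences.

**Corollary 9** *Suppose Assumptions 1–4 hold with $p>2$, and let $\chi\ge1$ and $\omega\ge1/3$.*

*(a) If $\nu=1$, $p\le3$ and $\beta=1/p$, then $\Xi_M$ attains the minimax rate $M^{-(1-2/p)}$.*

*(b) If $\nu=1$, $p\ge3$ and $\beta=1/3$, then $\mathbb E\|\Xi_M-\Xi^\star\|\lesssim M^{-1/3}$. No choice of parameters in (3) gives $\Xi_M$ a better worst-case rate.*

*(c) If $\nu=0$, the single choice $\beta=1/2$ attains the minimax rate for every $p\le8/3$.*

By Theorems 5 and 6(a) and Slutsky's lemma, a finite variance is enough for inference. If $v^\top\Xi^\star v>0$ and $q_{1-\alpha/2}$ is the standard normal quantile, then

$$\mathbb P\Big(|v^\top(x_M-x^\star)|\le q_{1-\alpha/2}\sqrt{\varphi_M\,v^\top\Xi_Mv}\Big)\to1-\alpha.$$

## 5. Example: Linear Regression

Take a Gaussian design $\xi_a\sim\mathcal N(0,\Sigma_a)$ with $\Sigma_a\succ0$, and independent Student errors with $k>2$ degrees of freedom. Use a clipped Hessian average and a sketching scheme satisfying Assumption 3, so that $\omega$ is arbitrary. Here $H=\|\xi_a\|^2$, $\nu=1$ and $\mathbb P(G>u)\asymp u^{-k}$ for large $u$. A fourth moment exists only when $k>4$. The theorems above give the following guarantees.

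| Stepsize | Guarantee | Degrees of freedom |
|---|---|---|
| any choice in (3) | consistency and valid intervals | $k>2$ |
| $\beta=0.501$, $\chi=2\beta$, as in the experiments of [8] | error $O(M^{-0.2495})$ | if and only if $k\ge4/1.501\approx2.665$ |
| $\beta=1/3$, $\chi=1$ | error $O(M^{-1/3})$ | $k>3$ |

## 6. Conclusion

We determined the exact worst-case rate of the weighted sample covariance and the tail condition needed for the rate of [8]. For smooth losses with at most three noise moments, this inversion-free estimator converges as fast as any estimator can. With more moments, its best worst-case rate stays at $M^{-1/3}$. These statements concern the estimation of $\Xi^\star$. A smaller $\beta$ also widens the last-iterate confidence interval, whose length has order $M^{-\beta/2}$, so the choice of stepsize must weigh both effects.

## Appendix A. Proofs

Assumptions 1–4 are in force throughout, with $\nu=0$ when no additional smoothness is assumed. We write $G_t=G(\xi_t)$, $H_t=H(\xi_t)$ and $b_t=\|B_t-B^\star\|$, and note that $b_t\lesssim1$. By dominated convergence, $\mathbb E_t\bar g_t=\nabla f(x_t)$ and $\mathbb E_t\bar H_t=\nabla^2f(x_t)$.

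### A.1. Preparation Lemmas

We control all remainders by a single sequence $\epsilon_t$. Define

$$\ell_t=\mathbb E\big[G^2\min(1,\beta_tG)\big],\qquad\ell'_t=\mathbb E\Big[G^2\min\Big(1,\frac{H+\Upsilon}{t+1}\Big)\Big].$$

We choose $\epsilon_t$ nonincreasing and tending to zero, with $\sqrt{t+1}\,\epsilon_t$ nondecreasing, such that

$$\frac1{(t+1)\beta_t}+\beta_t^\kappa+\frac{\sqrt{\beta_t}}{(t+1)^{1/2-1/p}}+\frac{\chi_t}{\beta_t^{3/2}}+\omega_t+\ell_t+\ell_t'\lesssim\epsilon_t.\tag{7}$$

The first two terms imply $\beta_t+(t+1)^{-1/2}\lesssim\epsilon_t$.

If $p=2$, the left side $n_t$ of (7) tends to zero by dominated convergence, and we take $\epsilon_t=\sup_{i\ge0}n_i\min\{1,\sqrt{(i+1)/(t+1)}\}$. If $p>2$, we take $\epsilon_t=(t+1)^{-s}$ with

$$s=\min\Big\{1-\beta,\ \kappa\beta,\ (p-2)\beta,\ \frac{1+\beta}2-\frac1p,\ \chi-\frac{3\beta}2,\ \omega\Big\}\le\frac12.\tag{8}$$

To check (7), note that $\ell_t\lesssim\beta_t^{\min(1,p-2)}$. Since $p/(p-2)\ge2$, Hölder's inequality gives $\ell'_t\lesssim(t+1)^{-2(1-2/p)}$. The exponent $2(1-2/p)$ is at least $(p-2)\beta$ if $\beta\le2/p$, and at least $1-\beta$ otherwise.

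We use three standard facts. First, if $u_t>0$ and $(t+1)^bu_t$ is nondecreasing for some $b<1$, then $\langle u_t\rangle_M\lesssim u_M$. This applies, for example, to $\epsilon_t$, $\sqrt{\beta_t}\epsilon_t$ and $\sqrt{\beta_t\epsilon_t}$.

Second, summation by parts and $\beta_t^{-b}-\beta_{t-1}^{-b}\lesssim\beta_t^{-b}/t$ show that, for $b>a\ge0$ and $k\ge1$,

$$\|X_t\|_k\lesssim\beta_t^a\quad\Longrightarrow\quad\big\|\langle\beta_t^{-b}(X_{t+1}-X_t)\rangle_M\big\|_k\lesssim\beta_M^{a-b}/M.\tag{9}$$

Third, real martingale differences satisfy the von Bahr–Esseen inequality [1]:

$$\mathbb E\Big|\sum_tX_t\Big|^q\le2\sum_t\mathbb E|X_t|^q,\qquad1\le q\le2.\tag{10}$$

**Lemma 10** *Let $n_t>0$ satisfy $n_t/n_{t+1}\le1+C/(t+1)$. Suppose $u_t\ge0$, $u_0\lesssim n_0$, and $u_{t+1}\le(1-c\beta_t+C\beta_t^{3/2})u_t+C\beta_tn_t$ for all $t$. Then $u_t\lesssim n_t$.*

**Proof** We have $\beta_t\to0$ and $t\beta_t\to\infty$. Hence, for $t$ beyond some $t_0$, the coefficient of $u_t$ lies in $[0,1-c\beta_t/2]$ and $n_{t+1}\ge(1-c\beta_t/4)n_t$. Choose $A\ge4C/c$ such that $u_t\le An_t$ for $t\le t_0$. The same bound follows for all $t$ by induction. ■

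**Lemma 11** *For every realization of the sketches, $\|K_t\|+\|K_t^\star\|\lesssim1$ and $\|K_t-K_t^\star\|\lesssim b_t$. Moreover, $\mathbb EK_t^\star=R(B^\star)^{-1}$, and $v^\top(\mathbb E_tK_t)v\ge3\|v\|^2/(4\Upsilon_B)$ for all $v$.*

**Proof** Projectors have norm at most one, which gives the first bound.

For the second, we use a standard subspace perturbation argument (cf. [15]). Let $\Pi=\Pi(B_t,S)$ and $\Pi^\star=\Pi(B^\star,S)$. A unit vector in the range of $\Pi$ has the form $B_tu$, with $u$ in the range of $S$ and $\|u\|\le1/\gamma_B$. Since $(I-\Pi^\star)B^\star u=0$, we obtain $\|(I-\Pi^\star)\Pi\|\le b_t/\gamma_B$. In the same way, $\|(I-\Pi)\Pi^\star\|\le b_t/\mu$. Therefore

$$\|\Pi-\Pi^\star\|=\|(I-\Pi^\star)\Pi-\Pi^\star(I-\Pi)\|\le(\gamma_B^{-1}+\mu^{-1})b_t.\tag{11}$$

Telescoping the product in (2) and using $\|B_t^{-1}-(B^\star)^{-1}\|\lesssim b_t$ gives $\|K_t-K_t^\star\|\lesssim b_t$.

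Independence of the sketches gives the formula for $\mathbb EK_t^\star$. It also gives $\|\mathbb E_tK_t-B_t^{-1}\|\le(1-\gamma_S)^\tau/\gamma_B\le1/(4\Upsilon_B)$, which implies the last claim. ■

Put $\eta_t=z_t-\theta_t$. Then

$$\eta_t=-K_t^\star\{\bar g_t-\nabla f(x^\star;\xi_t)\}-(K_t-K_t^\star)\bar g_t.\tag{12}$$

Since $K_t$ and $\bar g_t$ are conditionally independent, Lemma 11 yields

$$\mathbb E_tz_t=-(\mathbb E_tK_t)\nabla f(x_t),\qquad\|z_t\|\lesssim G_t+H_t\|e_t\|,\qquad\|\eta_t\|\lesssim H_t\|e_t\|+b_tG_t.\tag{13}$$

### A.2. Convergence rate of iterates and Hessian estimates

The fourth moment of $e_t$, on which [8] relies, may be infinite here. We replace it by a truncated moment. Let

$$w(e)=\min(1,\|e\|^{2\kappa}),\qquad m(e)=\|e\|^2w(e).$$

**Lemma 12** *We have $\mathbb E\|e_t\|^2\lesssim\beta_t$ and $\mathbb Em(e_t)\lesssim\beta_t(\beta_t^\kappa+\ell_t)\lesssim\beta_t\epsilon_t$.*

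**Proof** Let $V(e)=f(x^\star+e)-f(x^\star)$ and $V_t=V(e_t)$, so that $V(e)\asymp\|e\|^2\asymp\|\nabla V(e)\|^2$. By Lemma 11, (13), $\chi_t\lesssim\beta_t^{3/2}$ and Young's inequality,

$$\begin{aligned}\mathbb E_t[\bar\alpha_t\nabla V(e_t)^\top z_t]&\le-c\beta_t\|e_t\|^2+C\chi_t\|e_t\|(1+\|e_t\|)\\&\le(-c\beta_t+C\beta_t^{3/2})V_t+C\beta_t^2.\end{aligned}\tag{14}$$

Since $\nabla^2V$ is bounded, it follows that

$$\mathbb E_tV_{t+1}\le(1-c\beta_t+C\beta_t^{3/2})V_t+C\beta_t^2.\tag{15}$$

Lemma 10 gives the first claim. Together with (13), it implies $\|z_t\|_2\lesssim1$ and

$$\mathbb E\big[\|z_t\|^2\min(1,\beta_t\|z_t\|)\big]\lesssim\ell_t+\beta_t.\tag{16}$$

Next let $\Phi(v)=\int_0^v(u/(1+u))^\kappa\,du$. This function is convex, with $\Phi(v)\asymp v\Phi'(v)$ and $v\Phi''(v)\le\Phi'(v)$ for $v>0$. Put $U=\Phi\circ V$. Then $U\asymp m$, and for $e\ne0$,

$$\|\nabla^2U(e)\|=\|\Phi'(V)\nabla^2V+\Phi''(V)\nabla V\nabla V^\top\|\lesssim\Phi'(V(e))\asymp w(e).$$

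In particular, $U$ is twice continuously differentiable, with $\nabla^2U(0)=0$. As $w(e+y)\lesssim w(e)+w(y)$, Taylor's formula gives

$$U(e+y)\le U(e)+\Phi'(V(e))\nabla V(e)^\top y+Cw(e)\|y\|^2+Cm(y).$$

Take $e=e_t$ and $y=\bar\alpha_tz_t$. We bound the linear term by (14), and the last term by (16), which applies because $2\kappa\ge1$. This gives

$$\mathbb EU(e_{t+1})\le(1-c\beta_t+C\beta_t^{3/2})\mathbb EU(e_t)+C\beta_t^2\{\mathbb Ew(e_t)+\beta_t+\ell_t\}.$$

Jensen's inequality gives $\mathbb Ew(e_t)\lesssim\beta_t^\kappa$. Since $\ell_t\le(\beta_t/\beta_{t+1})\ell_{t+1}$, Lemma 10 applies with $n_t=\beta_t(\beta_t^\kappa+\ell_t)$. ■

Define $F(e)=R(B^\star)^{-1}\nabla f(x^\star+e)$ and $\delta_t=\mathbb E_tz_t+Re_t$. By Lemma 11 and Assumption 1,

$$\|\mathbb E_tz_t+F(e_t)\|\lesssim b_t\|e_t\|,\qquad\|\delta_t\|\lesssim b_t\|e_t\|+\min(\|e_t\|,\|e_t\|^2).\tag{17}$$

The iteration can be written as

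$$e_{t+1}=(I-\beta_tR)e_t+\beta_t(z_t-\mathbb E_tz_t)+\beta_t\delta_t+(\bar\alpha_t-\beta_t)z_t.\tag{18}$$

**Lemma 13** *(a) $\frac34I\preceq R\preceq I$.*

*(b) For $j\in\{0,1\}$ and $k\in\{1,2\}$,*

$$\beta_M^j\big\|\langle\beta_t^{-j}e_t\rangle_M\big\|_k\lesssim M^{-1/2}+\sqrt{\beta_M}\,\epsilon_M+\langle\|\delta_t\|_k\rangle_M.$$

*(c) $\|\langle e_t\rangle_M\|_1\lesssim\epsilon_M$ and $\mathbb Eb_t\lesssim\epsilon_t$.*

*(d) $\mathbb E[b_t\|e_t\|^2]+\mathbb E\|\delta_t\|^2\lesssim\beta_t\epsilon_t$ and $\mathbb E\|\eta_t\|^2\lesssim\epsilon_t$.*

**Proof** (a) Let $a_t=\min(1,\|\hat B_t-B^\star\|)$. Since $b_t$ is bounded, Assumption 3 gives $b_t\lesssim a_t+\omega_t$. For $t\ge1$,

$$\hat B_t-B^\star=\frac1t\sum_{i<t}\{\bar H_i-\nabla^2f(x_i)\}+\frac1t\sum_{i<t}\{\nabla^2f(x_i)-B^\star\}.\tag{19}$$

The first term averages martingale differences and is $O(t^{-1/2})$ in $L^2$. The second is $O(\sqrt{\beta_t})$ in $L^2$ by Lemma 12. Hence $\|b_t\|_2\lesssim\sqrt{\beta_t}+\omega_t\to0$. By (11) and Assumption 3, $\mathbb E\Pi(B^\star,S)\succeq\gamma_SI$. The claim follows because $(1-\gamma_S)^\tau\le1/4$.

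(b) We use the usual averaging argument [14]. By (18),

$$Re_t=-\beta_t^{-1}(e_{t+1}-e_t)+(z_t-\mathbb E_tz_t)+\delta_t+(\bar\alpha_t/\beta_t-1)z_t.$$

Multiply by $(\beta_M/\beta_t)^j\le1$ and average. By (9), the first term contributes $O(1/(M\sqrt{\beta_M}))=O(M^{-1/2})$. The martingale term contributes $O(M^{-1/2})$. The last term contributes $O(\langle\chi_t/\beta_t\rangle_M)=O(\sqrt{\beta_M}\epsilon_M)$.

(c) By (17) and the Cauchy–Schwarz inequality, $\|\delta_t\|_1\lesssim\beta_t+\omega_t\sqrt{\beta_t}\lesssim\epsilon_t$. Part (b) now gives the first claim. By Assumption 4, the second term of (19) equals

$$\mathcal T\Big[\frac1t\sum_{i<t}e_i\Big]+O\Big(\frac1t\sum_{i<t}\|e_i\|^{2\kappa}\Big).$$

Thus $\mathbb Ea_t\lesssim t^{-1/2}+\epsilon_t+\beta_t^\kappa\lesssim\epsilon_t$, and so $\mathbb Eb_t\lesssim\epsilon_t$.

(d) We use the fact that $a_t$ changes slowly. The update of $\hat B_t$ gives $a_{t+1}\le a_t+\iota_t$, where $\iota_t=\min\{1,(H_t+\Upsilon)/(t+1)\}$. Since $V_{t+1}\lesssim\|e_t\|^2+\beta_t^2(G_t^2+H_t^2\|e_t\|^2)$,

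$$\mathbb E[\iota_tV_{t+1}]\lesssim\frac{\beta_t}{t+1}+\beta_t^2\ell'_t+\beta_t^3\lesssim\beta_t^2\epsilon_t.$$

Multiplying (15) by the $\mathcal F_{t-1}$-measurable variable $a_t$, and using $\mathbb Ea_t\lesssim\epsilon_t$, we obtain

$$\mathbb E[a_{t+1}V_{t+1}]\le(1-c\beta_t+C\beta_t^{3/2})\mathbb E[a_tV_t]+C\beta_t^2\epsilon_t.$$

Lemma 10 gives $\mathbb E[a_tV_t]\lesssim\beta_t\epsilon_t$, and hence $\mathbb E[b_t\|e_t\|^2]\lesssim\beta_t\epsilon_t$. Finally, (17) gives $\|\delta_t\|^2\lesssim b_t\|e_t\|^2+m(e_t)$, and (13) gives $\mathbb E\|\eta_t\|^2\lesssim\beta_t+\mathbb Eb_t$. ■

### A.3. Proof of Theorem 5

Let $y_0=0$ and $y_{t+1}=(I-\beta_tR)y_t+\beta_t\theta_t$. By (18),

$$e_{t+1}-y_{t+1}=(I-\beta_tR)(e_t-y_t)+\beta_t(\eta_t-\mathbb E_t\eta_t)+\beta_t\zeta_t,$$

where $\zeta_t=\delta_t+(\bar\alpha_t/\beta_t-1)z_t$ satisfies $\mathbb E\|\zeta_t\|^2\lesssim\beta_t\epsilon_t$. The first two terms are orthogonal in $L^2$, and $\|I-\beta_tR\|^2\le1-\frac32\beta_t+\beta_t^2$. We separate the third term using $\|u+v\|^2\le(1+\beta_t/2)\|u\|^2+(1+2/\beta_t)\|v\|^2$. This gives

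$$\mathbb E\|e_{t+1}-y_{t+1}\|^2\le(1-\beta_t+C\beta_t^2)\mathbb E\|e_t-y_t\|^2+C\beta_t^2\epsilon_t.$$

By Lemma 10, $\mathbb E\|e_t-y_t\|^2=o(\beta_t)$.

By (4), the matrices $X_t=\mathbb E[y_ty_t^\top]-\beta_t\Xi^\star$ satisfy

$$X_{t+1}=(I-\beta_tR)X_t(I-\beta_tR)+\beta_t^3R\Xi^\star R+(\beta_t-\beta_{t+1})\Xi^\star.$$

The last two terms are $O(\beta_t^2\epsilon_t)$, so Lemma 10 gives $\|X_t\|=o(\beta_t)$.

Write $y_t/\sqrt{\beta_t}=\sum_{i<t}A_{t,i}\theta_i$, where $A_{t,i}=\beta_t^{-1/2}\beta_i\prod_{j=i+1}^{t-1}(I-\beta_jR)$. Applying Lemma 10 to $\sum_i\|\sqrt{\beta_t}A_{t,i}\|^k$ for $k=2,4$ gives $\sum_i\|A_{t,i}\|^2\lesssim1$ and $\sum_i\|A_{t,i}\|^4\lesssim\beta_t$. Thus $\max_i\|A_{t,i}\|\to0$. Since the $\theta_i$ are i.i.d. and square integrable, Lindeberg's condition holds, and the theorem follows. ■

The proof also shows that $\mathbb E\|e_t\|^2/\beta_t\to\operatorname{tr}\Xi^\star$. Together with the convergence in distribution, this implies that $\{\|e_t\|^2/\beta_t\}$ is uniformly integrable.

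### A.4. Expansion of the estimator

We first remove the centering from (5). Let $\tilde\Xi_M=\langle\beta_t^{-1}e_te_t^\top\rangle_M$.

**Lemma 14** *We have*

$$\|\Xi_M-\tilde\Xi_M\|_1\lesssim\frac1{M\beta_M}+\sqrt{\beta_M}\,\epsilon_M+\epsilon_M^2+\frac{\langle\|\delta_t\|_2\rangle_M^2}{\beta_M}\lesssim\epsilon_M.$$

**Proof** Put $\bar e=\langle e_t\rangle_M$ and $\tilde e=\langle\beta_t^{-1}e_t\rangle_M$. For $1\le t\le M$, we have $\mathbb E\|e_t-\bar e\|^2\lesssim\beta_t$ and

$$|\beta_t/\varphi_{t-1}-1|\lesssim t^{-1}+\chi_t/\beta_t\lesssim\sqrt{\beta_t}\epsilon_t.$$

So replacing $\varphi_{t-1}$ by $\beta_t$ in (5) costs $O(\sqrt{\beta_M}\epsilon_M)$ in $L^1$. After this replacement, the difference from $\tilde\Xi_M$ is $\langle\beta_t^{-1}\rangle_M\bar e\bar e^\top-\tilde e\bar e^\top-\bar e\tilde e^\top$. Lemma 13(b) with $k=2$ gives the first inequality, and Lemma 13(d) gives the second. ■

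The next lemma is the central step. Define

$$N_M=\langle\beta_t^{-1}\theta_te_t^\top\rangle_M,\qquad D_M=\langle\theta_t\theta_t^\top\rangle_M-\Gamma.$$

**Lemma 15** *We have $\big\|\Xi_M-\Xi^\star-\mathcal L^{-1}(N_M+N_M^\top+D_M)\big\|_1\lesssim\epsilon_M$.*

**Proof** Fix a symmetric matrix $W$ with $\|W\|\le1$. We construct a test function $h$ for which $\nabla h(e)^\top F(e)$ is close to $e^\top\mathcal L(W)e$.

By Assumption 4,

$$F(e)=Re+F_2(e)+O(\|e\|^{2+\nu}),\qquad F_2(e)=\tfrac12R(B^\star)^{-1}\mathcal T[e]e.$$

Work in an eigenbasis of $R$. The map $Q\mapsto\nabla Q(e)^\top Re$ multiplies each cubic monomial by a sum of three eigenvalues, which is at least $9/4$. Hence there is a cubic form $Q$, with coefficients $O(1)$, such that

$$\nabla Q(e)^\top Re=-2e^\top WF_2(e).$$

Let $\phi$ be a fixed smooth function with compact support that equals one on the unit ball. Set $h(e)=e^\top We+Q(e)\phi(e)$. Then $|h(e)|\lesssim\|e\|^2$, the Hessian $\nabla^2h$ is bounded and Lipschitz, and

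$$\|\nabla h(e)-2We\|\lesssim\min(\|e\|,\|e\|^2),\qquad\|\nabla^2h(e)-2W-\nabla^2Q(e)\|\lesssim\|e\|^2,\tag{20}$$

$$|\nabla h(e)^\top F(e)-e^\top\mathcal L(W)e|\lesssim m(e).\tag{21}$$

For (21), note that on the unit ball the cubic terms cancel and leave $O(\|e\|^{3+\nu})$. Outside the ball, both terms are $O(\|e\|^2)$.

Taylor's formula and $0\le\bar\alpha_t-\beta_t\le\chi_t$ give

$$\frac{h(e_{t+1})-h(e_t)}{\beta_t^2}=\frac{\nabla h(e_t)^\top\mathbb E_tz_t}{\beta_t}+\frac{\nabla h(e_t)^\top(z_t-\mathbb E_tz_t)}{\beta_t}+\frac12z_t^\top\nabla^2h(e_t)z_t+\varrho_t,\tag{22}$$

where

$$|\varrho_t|\lesssim\frac{\chi_t}{\beta_t^2}\|e_t\|\|z_t\|+\frac{\chi_t}{\beta_t}\|z_t\|^2+\|z_t\|^2\min(1,\beta_t\|z_t\|).$$

By Lemma 12, (16) and (7), $\mathbb E|\varrho_t|\lesssim\epsilon_t$.

We average (22) over $1\le t\le M$, and write $X\approx Y$ when $\|X-Y\|_1\lesssim\epsilon_M$. By (9), the average of the left side is $O(1/(M\beta_M))$ in $L^1$, hence $\approx0$. We treat the three main terms in turn.

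**Part 1. The drift.** By (17) and (21),

$$|\nabla h(e_t)^\top\mathbb E_tz_t+e_t^\top\mathcal L(W)e_t|\lesssim m(e_t)+b_t\|e_t\|^2.$$

The right side has mean $O(\beta_t\epsilon_t)$ by Lemmas 12 and 13(d). Therefore

$$\langle\beta_t^{-1}\nabla h(e_t)^\top\mathbb E_tz_t\rangle_M\approx-\operatorname{tr}\{\mathcal L(W)\tilde\Xi_M\}=-\operatorname{tr}\{W\mathcal L(\tilde\Xi_M)\}.$$

**Part 2. The martingale.** We have $\nabla h(e_t)^\top(z_t-\mathbb E_tz_t)=2e_t^\top W\theta_t+Y_t-\mathbb E_tY_t$, where

$$Y_t=(\nabla h(e_t)-2We_t)^\top\theta_t+\nabla h(e_t)^\top\eta_t.$$

By (13) and (20), $|Y_t|\lesssim(G_t+H_t)\|e_t\|^2+G_tb_t\|e_t\|$. We split according to the $\mathcal F_{t-1}$-measurable event $\{\|e_t\|>1\}$. On this event, $\mathbb E_t|Y_t|\lesssim m(e_t)$. On its complement, $\mathbb E_tY_t^2\lesssim m(e_t)+b_t\|e_t\|^2$. We bound the first part in $L^1$, and the second in $L^2$ by orthogonality:

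$$\big\|\langle\beta_t^{-1}(Y_t-\mathbb E_tY_t)\rangle_M\big\|_1\lesssim\langle\epsilon_t\rangle_M+\Big(\frac{\langle\epsilon_t/\beta_t\rangle_M}M\Big)^{1/2}\lesssim\epsilon_M+\Big(\frac{\epsilon_M}{M\beta_M}\Big)^{1/2}\lesssim\epsilon_M.$$

So the average of the second term in (22) is $\approx\operatorname{tr}\{W(N_M+N_M^\top)\}$.

**Part 3. The quadratic term.** By (20) and $\|\nabla^2h(e)-2W\|\lesssim\|e\|$,

$$\tfrac12z_t^\top\nabla^2h(e_t)z_t=\theta_t^\top W\theta_t+\tfrac12\theta_t^\top\nabla^2Q(e_t)\theta_t+2\theta_t^\top W\eta_t+O\big(G_t^2\|e_t\|^2+\|\eta_t\|^2\big).$$

The remainder has mean $O(\epsilon_t)$. By (12) and Assumption 4,

$$\eta_t=-K_t^\star\nabla^2f(x^\star;\xi_t)e_t+\eta_t',\qquad(\mathbb E_t\|\eta'_t\|^2)^{1/2}\lesssim\|e_t\|^{2\kappa}+b_t(1+\|e_t\|^2).$$

The conditional Cauchy–Schwarz inequality and Lemma 13(c),(d) give $\mathbb E|\theta_t^\top W\eta'_t|\lesssim\epsilon_t$.

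What remains, apart from $\theta_t^\top W\theta_t$, is linear in $e_t$. Define the vector $J_t$ by

$$J_t^\top e=\tfrac12\theta_t^\top\nabla^2Q(e)\theta_t-2\theta_t^\top WK_t^\star\nabla^2f(x^\star;\xi_t)e.$$

The $J_t$ are i.i.d., and $J_t$ is independent of $\mathcal F_{t-1}$. Since $\|J_t\|\lesssim G_t(G_t+H_t)$, Hölder's inequality gives $\|J_t\|_q\lesssim1$, where $1/q=1/p+1/2$. By Lemma 13(c), (10) and (7),

$$\big\|\langle J_t^\top e_t\rangle_M\big\|_1\lesssim\|\langle e_t\rangle_M\|_1+\big\|\langle(J_t-\mathbb EJ_t)^\top e_t\rangle_M\big\|_q\lesssim\epsilon_M+\frac{\sqrt{\beta_M}}{M^{1/2-1/p}}\lesssim\epsilon_M.$$

So the average of the third term in (22) is $\approx\operatorname{tr}\{W(\Gamma+D_M)\}$.

Adding the three parts gives

$$\operatorname{tr}\big\{W\big(\mathcal L(\tilde\Xi_M)-\Gamma-N_M-N_M^\top-D_M\big)\big\}\approx0.$$

Let $W$ run over a basis of the symmetric matrices, apply $\mathcal L^{-1}$, and use Lemma 14. ■

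### A.5. Proof of Theorem 6

The summands of $N_M$ are martingale differences, and $\theta_t$ is independent of $e_t$. Hence Lemma 12 gives

$$\|N_M\|_2\lesssim(M\beta_M)^{-1/2}\lesssim M^{-(1-\beta)/2}.\tag{23}$$

(a) The law of large numbers gives $\|D_M\|_1\to0$. The claim follows from (23) and Lemma 15.

(b) Applying (10) entrywise with $q=p/2$ gives $\|D_M\|_1\lesssim M^{-(1-2/p)}$. The fourth entry of (8) is the mean of $\beta$ and $1-2/p$, so $s\ge r$. The claim again follows from (23) and Lemma 15.

(c) Now both $s$ and $1-2/p$ exceed $(1-\beta)/2$. By Lemma 15, it suffices to prove that $\sqrt{M\beta_M}\,N_M\xrightarrow{d}Z/\sqrt{1+\beta}$. We use the martingale central limit theorem [11, Corollary 3.1]. It requires Lindeberg's condition and convergence in probability of the summed conditional covariances.

For the $(i,j)$ and $(k,l)$ entries, the summed conditional covariance is $\Gamma_{ik}$ times the $(j,l)$ entry of $\beta_M\langle\beta_t^{-2}e_te_t^\top\rangle_M$. Summation by parts gives

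$$\beta_M\big\langle\beta_t^{-1}(\beta_t^{-1}e_te_t^\top-\Xi^\star)\big\rangle_M=\tilde\Xi_M-\Xi^\star-\frac{\beta_M}M\sum_{t=1}^{M-1}t(\beta_{t+1}^{-1}-\beta_t^{-1})(\tilde\Xi_t-\Xi^\star).$$

This tends to zero in $L^1$ by part (b) and Lemma 14. Since $\beta_M\langle\beta_t^{-1}\rangle_M\to1/(1+\beta)$, the covariances converge to the stated limit.

For Lindeberg's condition, let $X_t=\|\theta_t\|^2\|e_t\|^2/\beta_t$. These variables are uniformly integrable, by the remark ending Appendix A.3 and the independence of $\theta_t$ and $e_t$. The $t$-th summand of $\sqrt{M\beta_M}N_M$ has squared Frobenius norm at most $X_t/M$. The condition follows because $\langle\mathbb E[X_t\mathbf 1\{X_t>aM\}]\rangle_M\to0$ for every $a>0$. ■

### A.6. Proof of Theorem 7

In this subsection, constants may depend on the instance.

**Lemma 16** *Let $0<a<1/2$. Then $\|D_M\|_1\lesssim M^{-a}$ if and only if $\mathbb P(G>u)\lesssim u^{-2/(1-a)}$.*

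**Proof** Suppose the tail bound holds. Integrating it gives

$$\mathbb E[G^2\mathbf 1\{G^2>M^{1-a}\}]\lesssim M^{-a},\qquad\mathbb E[G^4\mathbf 1\{G^2\le M^{1-a}\}]\lesssim M^{1-2a}.$$

Split $\theta_t\theta_t^\top$ according to whether $G_t^2>M^{1-a}$, and center both parts. Bounding the first average in $L^1$ and the second in $L^2$ gives $\|D_M\|_1\lesssim M^{-a}$.

Conversely, suppose $\|D_M\|_1\lesssim M^{-a}$, and let $Y_t=\|\theta_t\|^2-\operatorname{tr}\Gamma$. For independent centered variables, the Marcinkiewicz–Zygmund inequality [10] states that $\mathbb E(\sum_tY_t^2)^{1/2}\le C\,\mathbb E|\sum_tY_t|$. Hence $\mathbb E\max_{1\le t\le M}|Y_t|\lesssim M^{1-a}$. By Markov's inequality and independence,

$$\{1-\mathbb P(|Y_1|>CM^{1-a})\}^M\ge1/2.$$

Thus $\mathbb P(|Y_1|>CM^{1-a})\le(\log2)/M$ for all $M$, which gives $\mathbb P(\|\theta_1\|>u)\lesssim u^{-2/(1-a)}$.

It remains to pass from $\theta_1$ to $G$. For a fixed vector $g$, we have $\|K_1^\star g\|\le C\|g\|$ and $\mathbb E\|K_1^\star g\|\ge\|R(B^\star)^{-1}g\|\ge c\|g\|$. Hence $\|K_1^\star g\|\ge c\|g\|/2$ with probability at least $c/(2C)$. Since the sketches are independent of $\xi_1$, we get $\mathbb P(G>u)\lesssim\mathbb P(\|\theta_1\|>cu/2)$. ■

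**Proof of Theorem 7** Let $p^\star=4/(1+\beta)\le8/3$ and $r_0=(1-\beta)/2=1-2/p^\star$. For $2<p\le p^\star$, define

$$s_0(p)=\min\Big\{(p-2)\beta,\ \frac{1+\beta}2-\frac1p\Big\}.$$

This function is continuous. It satisfies $s_0(p)>1-2/p$, because $p\beta>1$ and $1/p>r_0$. The other four entries of (8) are at least $r_0$. So whenever $\mathbb EG^p<\infty$, Lemma 15 and (23) give

$$\|\Xi_M-\Xi^\star-\mathcal L^{-1}(D_M)\|_1\lesssim M^{-\min\{r_0,s_0(p)\}}.\tag{24}$$

Suppose $\mathbb P(G>u)\lesssim u^{-p^\star}$. Then $G$ has all moments of order below $p^\star$, and we can choose $p<p^\star$ with $s_0(p)\ge r_0$. By (24) and Lemma 16, $\|\Xi_M-\Xi^\star\|_1\lesssim M^{-r_0}$.

Conversely, suppose $\|\Xi_M-\Xi^\star\|_1\lesssim M^{-r_0}$. Let $\bar p=\sup\{p\le p^\star:\mathbb EG^p<\infty\}$, which exceeds $2$. Choose $p\in(2,\bar p)$ with $s_0(p)>1-2/\bar p$, and put $a=\min\{r_0,s_0(p)\}$. By (24), $\|D_M\|_1\lesssim M^{-a}$. Lemma 16 then gives $\mathbb P(G>u)\lesssim u^{-2/(1-a)}$.

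If $a<r_0$, then $\bar p<2/(1-a)<p^\star$, and this tail bound contradicts the definition of $\bar p$. Hence $a=r_0$, which is the claim. ■

### A.7. Proof of Theorem 8

#### A.7.1. Proof of part (a)

We use Le Cam's two-point argument with a rare atom, as in heavy-tailed mean estimation [5]. Take $f(x;\xi)=\|x\|^2/2+\xi^\top x$, $x_0=0$, $B_t=I$ and $\bar\alpha_t=\beta_t$. Fix a unit vector $v$.

Under $\mathcal P_0$, let $\xi$ have independent Rademacher coordinates. Under $\mathcal P_1$, add an independent vector that equals $\pm M^{1/p}v$ with probability $1/(4M)$ each, and zero otherwise. Both instances lie in $\mathcal C$. The total variation distance between the laws of $M$ samples is at most $1/2$.

The two instances share the same $R$ and the same law of $K_t^\star$. By (4) and Jensen's inequality,

$$2d\|\Xi_1^\star-\Xi_0^\star\|\ge\operatorname{tr}(\Gamma_1-\Gamma_0)=\tfrac12M^{2/p-1}\mathbb E\|K_t^\star v\|^2\ge\tfrac12M^{2/p-1}\|Rv\|^2\ge\tfrac9{32}M^{2/p-1}.$$

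Integrate the triangle inequality against the minimum of the two laws. This shows that the two risks of any estimator sum to at least $\frac12\|\Xi_1^\star-\Xi_0^\star\|$. ■

#### A.7.2. Proof of part (b)

The upper bound is Theorem 6(b). If $r=1-2/p$, the lower bound follows from part (a). If only the first entry of (6) equals $r$, it follows from Theorem 6(c) and Fatou's lemma, applied to the instance $\mathcal P_0$ above.

We may therefore assume that $r$ equals $\omega$, $\chi-3\beta/2$, $\kappa\beta$ or $(p-2)\beta$. Then $s=r$, so $\epsilon_M\asymp M^{-r}$ and $1/(M\beta_M)\lesssim\epsilon_M^2$.

Define $\Psi$ by $\Psi''=w$ and $\Psi(0)=\Psi'(0)=0$. This function is even and convex. With $\Phi$ from the proof of Lemma 12, it satisfies

$$\Psi(x)\asymp m(x)\asymp\Phi(x^2),\qquad\Psi(x)\le x\Psi'(x)\le C\Psi(x),\qquad\Psi'(x)^2\le m(x).$$

We use the losses

$$f(x;\xi)=\tfrac12x^2-\lambda\Psi(x)+\xi x,\qquad0\le\lambda\le\tfrac12,$$

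with $x_0=x^\star=0$. The noise $\xi$ is symmetric, with variance $\sigma^2\ge1$ and $\|\xi\|_p\le2$. Assumptions 1, 2 and 4 hold with $\mathcal T=0$ and the constants of $\mathcal C$. Moreover, $R=B^\star=1$ and $\Xi^\star=\sigma^2/2$. All constants below are uniform over these instances.

Let $v_t=\mathbb Ee_t^2$. In each case we will verify that

$$v_{t+1}\ge(1-2\tilde\beta_t)v_t+\tilde\beta_t\beta_t(\sigma^2+\pi_t),\tag{25}$$

where $\tilde\beta_t\in[\beta_t,2\beta_t]$ is nonincreasing and $\pi_t\ge-C\sqrt{\beta_t}\epsilon_t$. Since the weights $1/(\tilde\beta_t\beta_t)$ are nondecreasing and $v_t\ge0$, summation by parts gives

$$\sum_{t=1}^M\frac{v_{t+1}-v_t}{\tilde\beta_t\beta_t}\le\frac{v_{M+1}}{\tilde\beta_M\beta_M}\lesssim\frac1{\beta_M}.$$

Divide (25) by $\tilde\beta_t\beta_t$ and average. This gives $\mathbb E\tilde\Xi_M-\Xi^\star\ge\frac12\langle\pi_t\rangle_M-o(\epsilon_M)$. By Lemma 14,

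$$\mathbb E|\Xi_M-\Xi^\star|\ge\frac1{2M}\sum_{M/2\le t\le M}\pi_t-\frac C{\beta_M}\langle\|\delta_t\|_2\rangle_M^2-o(\epsilon_M).\tag{26}$$

We also need a lower bound for recursions. Since $M\beta_M\to\infty$, summing a geometric series shows that, for $u_t\ge0$, $b>0$ and large $M$,

$$u_{t+1}\ge(1-C\beta_M)u_t+\beta_Mb\ \text{ on }[M/4,M]\quad\Longrightarrow\quad u_t\gtrsim b\ \text{ on }[M/2,M].\tag{27}$$

In particular, (25) implies $v_t\gtrsim\beta_M$ on $[M/2,M]$.

**Case 1. $r=\omega$.** Take $\lambda=0$, Rademacher noise and $\bar\alpha_t=\beta_t$. Let $\pi_t=\min(1,\omega_t)$ and $B_t=1/(1+\pi_t)$, which satisfies Assumption 3. With $\tilde\beta_t=\beta_t(1+\pi_t)$, we have $v_{t+1}=(1-\tilde\beta_t)^2v_t+\tilde\beta_t^2$, so (25) holds. Here $\delta_t=-\pi_te_t$, so the second term of (26) is $O(\epsilon_M^2)$. The first term has order $\epsilon_M$.

**Case 2. $r=\chi-3\beta/2$.** Take $\lambda=0$, Rademacher noise, $B_t=1$ and $\bar\alpha_t=\beta_t+\chi_t\mathbf 1\{e_t\xi_t<0\}$. Then $\delta_t=0$, and

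$$\mathbb E_te_{t+1}^2\ge(1-2\beta_t)e_t^2+\chi_t(|e_t|-e_t^2)+\beta_t^2.$$

So (25) holds with $\tilde\beta_t=\beta_t$ and

$$\pi_t=\chi_t\beta_t^{-2}(\mathbb E|e_t|-v_t)\ge-C\chi_t/\beta_t.$$

For $0<u\le1$, we have $e^2\le u|e|+u^{-2\kappa}m(e)$. Since $\ell_t\le\beta_t$ here, Lemma 12 gives $\mathbb Em(e_t)\lesssim\beta_t^{1+\kappa}$. Taking $u=A\sqrt{\beta_t}$, we find for large $t$ that

$$v_t\le A\sqrt{\beta_t}\,\mathbb E|e_t|+CA^{-2\kappa}\beta_t.$$

For a large constant $A$, this gives $\mathbb E|e_t|\gtrsim\sqrt{\beta_M}$ on $[M/2,M]$. Hence $\pi_t\gtrsim\chi_M\beta_M^{-3/2}\asymp\epsilon_M$ on that range, and (26) gives the claim.

**Case 3. $r=\kappa\beta$ or $r=(p-2)\beta$.** Take $\lambda>0$, $\bar\alpha_t=\beta_t$ and $B_t=1$, which is the Hessian average clipped from below at one. Let $\xi=\xi'+\xi''$, where $\xi'$ is Rademacher. The variable $\xi''$ is independent of $\xi'$, equals $\pm1/\beta_M$ with probability $\beta_M^p/2$ each, and is zero otherwise. Then $\|\xi\|_p\le2$.

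The iteration is $e_{t+1}=e_t-\beta_tf'(e_t)-\beta_t\xi_t$, and $ef'(e)\le e^2-\lambda\Psi(e)$. Hence (25) holds with $\tilde\beta_t=\beta_t$ and $\pi_t=2\lambda\mathbb E\Psi(e_t)/\beta_t$. We bound $\mathbb E\Psi(e_t)$ from below on $[M/2,M]$ in two ways.

First, Jensen's inequality gives $\mathbb E\Psi(e_t)\gtrsim\Phi(v_t)\gtrsim\beta_M^{1+\kappa}$.

Second, for $a\ge0$, one of $|y+a|$ and $|y-a|$ is at least $a$. Therefore

$$\frac{\Psi(y+u)+\Psi(y-u)}2-\Psi(y)=\frac12\int_0^{|u|}(|u|-a)\{w(y+a)+w(y-a)\}\,da\ge\frac{\Psi(u)}2.$$

By convexity,

$$\Psi(e-\beta_tf'(e))\ge\Psi(e)-\beta_t\Psi'(e)f'(e)\ge(1-C\beta_t)\Psi(e).$$

For $t\le M$, Jensen's inequality also gives $\mathbb E\Psi(\beta_t\xi)\ge\mathbb E\Psi(\beta_t\xi'')\ge\Psi(1)\beta_M^p$. Since $\xi$ is symmetric, these three bounds yield

$$\mathbb E\Psi(e_{t+1})\ge(1-C\beta_t)\mathbb E\Psi(e_t)+\tfrac12\Psi(1)\beta_M^p.$$

By (27), $\mathbb E\Psi(e_t)\gtrsim\beta_M^{p-1}$ on $[M/2,M]$.

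Combining the two bounds, $\pi_t\ge c\lambda(\beta_M^\kappa+\beta_M^{p-2})\ge c\lambda\epsilon_M$ on $[M/2,M]$. Finally, $\delta_t=\lambda\Psi'(e_t)$, so Lemma 12 gives $\mathbb E\delta_t^2\le C\lambda^2\beta_t\epsilon_t$. Then (26) becomes

$$\mathbb E|\Xi_M-\Xi^\star|\ge(c\lambda-C\lambda^2)\epsilon_M-o(\epsilon_M),$$

with $c$ and $C$ independent of $\lambda$. Choosing a small fixed $\lambda>0$ completes the proof. ■
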